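\documentclass[oneside,10pt]{article}
\usepackage{times,url,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Worst Data Stream for Compressed Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed Counting (CC) summarizes a non-negative data stream by $k$ maximally skewed stable projections. Li \cite{Li_min} showed that, when $\Delta=1-\alpha$ is small, the {\em sample minimum} of very few projections estimates the $\alpha$th frequency moment. At a single query, the error has the same law for every stream. Over a sequence of queries this is no longer true, and we ask which stream is the most likely to cause an error.

We give the exact answer for every $0<\alpha\leq2$ (Shannon entropy included), every $k$, and every estimator that is monotone in the counters. Among all streams whose distribution travels a distance $L$ in total variation, a {\em sliding window over distinct items} maximizes both the probability of ever overestimating and the probability of ever underestimating. For the sample minimum, the worst-case probability of ever exceeding the truth by a factor $1+\epsilon$ is
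\begin{align}\notag
(1+o(1))\,(1+kL)\left(\frac{\Delta}{\epsilon}\right)^k,\qquad \text{as } \Delta/\epsilon\rightarrow0 .
\end{align}
For $\epsilon\leq|\Delta|$, a sample quantile is accurate at all times, with probability $1-\delta$, when $k=O\left(\frac{\Delta^2}{\epsilon^2}\log\frac{2+L}{\delta}\right)$. For example, $m$ unit insertions have $L\leq2\log m$. Compared with the best previous bound for $\alpha<2$, this gains the factor $\Delta^2$, removes a $\log\frac1\epsilon$ term, and allows deletions.
\end{abstract}

\section{Introduction}

A sketch that monitors a data stream is read many times, and all the readings use the same random numbers. This paper determines how much the repetition can cost for {\em Compressed Counting (CC)} \cite{Li_CC}.

We work in the {\em strict-Turnstile} model \cite{Muthu}: a vector of $D$ frequencies receives insertions and deletions, and it stays non-negative. A {\em history} is the sequence $A_0,\ldots,A_m$ of its states at the query times. We assume that these states are non-zero and do not depend on the randomness of the sketch. Any number of updates may separate two queries. The $\alpha$th frequency moment, and the distribution associated with it, are
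\begin{align}\notag
F_{(\alpha)}(t)=\sum_{i=1}^D A_t[i]^\alpha,\qquad \pi_t[i]=\frac{A_t[i]^\alpha}{F_{(\alpha)}(t)} .
\end{align}
The {\em length} of the history is
\begin{align}\label{eqn_L}
L=\sum_{t=1}^m\frac12\sum_{i=1}^D\big|\pi_t[i]-\pi_{t-1}[i]\big| .
\end{align}

If $A_{t-1}\leq A_t$ coordinatewise, then $\pi_t\geq\pi_{t-1}F_{(\alpha)}(t-1)/F_{(\alpha)}(t)$, so the $t$th term of (\ref{eqn_L}) is at most $1-F_{(\alpha)}(t-1)/F_{(\alpha)}(t)$. Deletions are symmetric. Hence, if every update is followed by a query, $L$ is at most the total variation of $\log F_{(\alpha)}(t)$, a close relative of the {\em variability} of \cite{FO}. In particular, $m$ unit insertions give $L\leq\max\{1,\alpha\}\log m$.

\subsection{Entropy and Anomaly Detection}

The Shannon entropy $H(t)$ is $-\sum_i\pi_t[i]\log\pi_t[i]$, with $\pi_t$ taken at $\alpha=1$. Write $\Delta=1-\alpha$. A relative error $\epsilon$ in $F_{(\alpha)}$ becomes an additive error of about $\epsilon/|\Delta|$ in the R\'enyi entropy, which tends to $H$ as $\Delta\rightarrow0$. For entropy, one therefore wants bounds that depend on $\epsilon$ and $\Delta$ only through their ratio. A term such as $\log\frac1\epsilon$ diverges in this limit.

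The main motivation in \cite{Li_min} is network monitoring, where an unusual value of the entropy raises an alarm \cite{Lall}. One bad estimate is enough for a false alarm. The relevant quantity is thus the probability of {\em ever} making an error.

\subsection{Previous Results}

For one query, \cite{Li_min} bounds the right tail of the sample minimum by about $(\Delta/\epsilon)^k$. Estimators with relative variance $O(\Delta^2/k)$ followed in \cite{Li_10,LZ}, and \cite{CC} treated Shannon entropy directly with $\alpha=1$.

Accuracy at all times is known as {\em strong tracking}. For frequency moments it was studied in \cite{HTY}, which also shows that linear sketches cannot essentially beat the union bound on unrestricted Turnstile streams. For $m$ insertions and $\alpha<2$, the best bound we know of is
\begin{align}\label{eqn_BDN}
k=O\left(\frac{1}{\epsilon^2}\left(\log\log m+\log\frac1\epsilon+\log\frac1\delta\right)\right),
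\end{align}
due to B{\l}asiok, Ding and Nelson \cite{BDN}; see also \cite{WZ}. The term $\log\frac1\epsilon$ is known to be unnecessary at $\alpha=2$ \cite{BPTree,CLN}. These results hold up to constant factors and do not identify a worst stream.

Our main theorem is an analog of Naiman's inequality \cite{Naiman}, by which a great circle arc has the largest tube among spherical curves of a given length. At $\alpha=2$ our theorem follows from Slepian's lemma \cite{Slepian}. For $\alpha<2$ there are no covariances to compare. Slepian-type criteria in terms of L\'evy measures appear in \cite{ST}. We argue directly, by exchanges of the kind used in \cite{Tchen}.

\section{The Algorithm and Main Theoretical Results}

For $0<\alpha\leq2$, let $Y(w)$, $w\geq0$, be the L\'evy process without negative jumps given by
\begin{align}\notag
\E e^{-sY(w)}=e^{w\psi(s)},\qquad \psi(s)=\frac{s-s^\alpha}{\Delta},\qquad s\geq0,
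\end{align}
where $\psi(s)=s\log s$ if $\alpha=1$. Let $Y_{ij}$ be i.i.d. copies of $Y(1)$. CC maintains the counters
\begin{align}\notag
x_j(t)=\sum_{i=1}^D r_{ij}A_t[i],\quad j=1,\ldots,k,\qquad
r_{ij}=\begin{cases}1+\Delta Y_{ij},&\alpha\neq1,\\ Y_{ij},&\alpha=1.\end{cases}
\end{align}
For $\alpha<1$, these $r_{ij}$ are the positive stable variables of \cite{Li_min} multiplied by $\Delta^{-\Delta/\alpha}$, a normalization that also appears in \cite{Li_10}. For $\alpha=1$, this is the sketch of \cite{CC} up to sign, and one more counter stores $F_{(1)}(t)$.

Define the {\em standardized counters} $y(t)=(y_1(t),\ldots,y_k(t))$ by
\begin{align}\notag
y_j(t)=\frac1\Delta\left(\frac{x_j(t)}{F_{(\alpha)}(t)^{1/\alpha}}-1\right)\quad(\alpha\neq1),\qquad
y_j(t)=\frac{x_j(t)}{F_{(1)}(t)}-H(t)\quad(\alpha=1).
\end{align}
Each is distributed as $Y(1)$. The sample minimum estimators, for $\alpha<1$ and $\alpha=1$ respectively, are
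\begin{align}\notag
\hat F_{\min}(t)=\Big[\min_j x_j(t)\Big]^\alpha,\qquad \hat H_{\min}(t)=\frac{\min_j x_j(t)}{F_{(1)}(t)} .
\end{align}
An overestimate by a given amount means that $y(t)$ lies in a certain increasing subset of $\mathbb R^k$. An underestimate means that it lies in a decreasing subset. For $\alpha\leq 1$, the same is true of sample quantiles and of the estimators in \cite{LZ,CC}.

We now attach a {\em queue} to the history. Choose any $c_t>0$, and put
\begin{align}\notag
w_t[i]=c_tA_t[i]^\alpha,\quad W_t=\sum_i w_t[i],\quad
\ell_t=\sum_{t'=1}^t\sum_i\big(w_{t'-1}[i]-w_{t'}[i]\big)_+,\quad \rho_t=\ell_t+W_t .
\end{align}
Both $\ell_t$ and $\rho_t$ are non-decreasing, and $\ell_t\leq\rho_{t-1}$. Cut $(0,\rho_m]$ into cells at all these points. The queue $A^*$ has one item for each cell $C$. At time $t$, this item has frequency $|C|^{1/\alpha}$ if $C\subseteq(\ell_t,\rho_t]$, and frequency zero otherwise. Thus each item enters once, and the items leave in order of arrival.

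\begin{theorem}\label{thm_worst}
Let $0<\alpha\leq2$ and $k\geq1$. Let $y$ and $y^*$ be the standardized counters of a history and of its queue. If the Borel sets $\mathcal E_0,\ldots,\mathcal E_m\subseteq\mathbb R^k$ are all increasing, or all decreasing, then
\begin{align}\label{eqn_worst}
\PP\left(\exists t:\ y(t)\in\mathcal E_t\right)\leq\PP\left(\exists t:\ y^*(t)\in\mathcal E_t\right).
\end{align}
Moreover, let $\xi_j(\ell)=Y_j(\ell+1)-Y_j(\ell)$, where $Y_1,\ldots,Y_k$ are independent copies of the process $Y$. For every open set $\mathcal E$ that is increasing or decreasing,
\begin{align}\label{eqn_scan}
\sup\ \PP\left(\exists t:\ y(t)\in\mathcal E\right)=\PP\left(\exists\ell\in[0,L]:\ \xi(\ell)\in\mathcal E\right),
\end{align}
where the supremum is over all histories of length at most $L$, with any $m$ and $D$.
\end{theorem}

The proof is in Section \ref{sec_worst}. Two choices of $c_t$ are of interest.
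\begin{itemize}
\item With $c_t=1/F_{(\alpha)}(t)$, the queue is a sliding window of width one, and it has the same length $L$ as the history. This choice gives (\ref{eqn_scan}).
\item With $c_t=1$, the queue has the same moments $F_{(\alpha)}(t)$ as the history. So among insertion-only histories with given moments, the worst is one that never repeats an item.
\end{itemize}
If $\alpha=1$ and every update is followed by a query, the second queue depends only on the totals $F_{(1)}(t)$, which the algorithm knows. Simulating it gives simultaneous one-sided confidence bands for the entropy. They are valid for every stream with these totals, and exact for one of them.

For the sample minimum, (\ref{eqn_scan}) can be evaluated asymptotically.

\begin{theorem}\label{thm_right}
Let $\alpha<1$ and $0<\epsilon<1$. As $\Delta/\epsilon\rightarrow0$, every history of length at most $L$ satisfies
\begin{align}\label{eqn_right}
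\PP\left(\exists t:\ \hat F_{\min}(t)>(1+\epsilon)F_{(\alpha)}(t)\right)\leq(1+kL)\left((1+o(1))\frac\Delta\epsilon\right)^k,
\end{align}
where the $o(1)$ term is uniform in $k$, $L$ and the history. For fixed $k$ and $L$, the supremum of the left side over these histories is $(1+o(1))(1+kL)(\Delta/\epsilon)^k$.

For $\alpha=1$ and $a\rightarrow\infty$, both statements hold for the event $\hat H_{\min}(t)>H(t)+a$, with $1/a$ in place of $\Delta/\epsilon$.
\end{theorem}

The proof is in Section \ref{sec_right}. Underestimates remain extremely unlikely.

\begin{theorem}\label{thm_left}
Let $0<\alpha<1$, $0<\epsilon<1$ and $\Lambda=\alpha^{\alpha/\Delta}(1-\epsilon)^{-1/\Delta}$. Every history of length at most $L$ satisfies
\begin{align}\label{eqn_left}
\PP\left(\exists t:\ \hat F_{\min}(t)<(1-\epsilon)F_{(\alpha)}(t)\right)\leq16k(1+L\Lambda)e^{-\Lambda}.
\end{align}
For $\alpha=1$ and $a>0$, the same bound holds for the event $\hat H_{\min}(t)<H(t)-a$, with $\Lambda=e^{a-1}$.
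\end{theorem}

The proof is in Section \ref{sec_left}. These two theorems determine the sample complexity. Let $\delta\leq\frac12$ and $N=\log\frac{1+L}{\delta}$. If $\epsilon/\Delta$ is large enough and $N\leq e^{\epsilon/(2\Delta)}$, then
\begin{align}\label{eqn_complexity}
k=\left\lceil\frac{\log\frac{1+L}{\delta}}{\log\frac{\epsilon}{3\Delta}}\right\rceil
\end{align}
keeps $\hat F_{\min}$ within a factor $1\pm\epsilon$ at all times, with probability at least $1-\delta$. Indeed, (\ref{eqn_right}) is at most $\delta/2$ because $1+kL\leq2^{k-1}(1+L)$, and (\ref{eqn_left}) is at most $\delta/2$ because $\Lambda\geq e^{\epsilon/\Delta-1}$. Conversely, $1+\lfloor L\rfloor$ vectors with disjoint supports give independent estimates. Each is too large with probability at least $(\Delta/2\epsilon)^k$, so $k\geq(N-\log4)/\log\frac{2\epsilon}{\Delta}$ is necessary.

As an illustration, take the values $\epsilon=10^{-3}$, $\Delta=10^{-5}$, $\delta=10^{-10}$ used in \cite{Li_min}, and ignore the $o(1)$ term. One query needs $5$ counters. For $10^{12}$ insertions with a query after each, the union bound asks for $11$ counters, while (\ref{eqn_right}) asks for $7$.

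For $\epsilon\leq|\Delta|$ we replace the minimum by a quartile. Let $z_\alpha$ be the lower quartile of $Y(1)$. Let $x_*(t)$ be the $\lceil k/4\rceil$th smallest counter if $\alpha\leq1$, and the $\lceil k/4\rceil$th largest if $\alpha>1$. Put
\begin{align}\notag
\hat F(t)=\left[\frac{x_*(t)}{1+\Delta z_\alpha}\right]_+^\alpha\quad(\alpha\neq1),\qquad
\hat H(t)=\frac{x_*(t)}{F_{(1)}(t)}-z_1\quad(\alpha=1).
\end{align}

\begin{theorem}\label{thm_quantile}
For each $0<\alpha_0<1$ there is a constant $C$ such that the following holds for all $\alpha\in[\alpha_0,2]$, $0<\epsilon\leq|\Delta|$, $0<\delta<1$, and all histories of length at most $L$. If
\begin{align}\notag
k\geq C\,\frac{\Delta^2}{\epsilon^2}\log\frac{2+L}{\delta},
\end{align}
then with probability at least $1-\delta$, $|\hat F(t)-F_{(\alpha)}(t)|\leq\epsilon F_{(\alpha)}(t)$ for all $t$. For $\alpha=1$ and $0<a\leq1$, $k\geq Ca^{-2}\log\frac{2+L}{\delta}$ gives $|\hat H(t)-H(t)|\leq a$ for all $t$, with the same probability.
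\end{theorem}

The proof is in Section \ref{sec_quantile}. As in \cite{Li_min}, the theorems above assume independent entries $r_{ij}$, whereas (\ref{eqn_BDN}) holds with bounded independence. The term $\log\frac1\epsilon$ can be removed in that setting too. The sketch of \cite{BDN} is that of \cite{Indyk}. Its entries are symmetric $\alpha$-stable, and $|r_{ij}|$ has median one. The entries of one projection are $s$-wise independent, and the projections are $q$-wise independent.

\begin{theorem}\label{thm_bits}
Fix $0<\alpha\leq2$. Let $0<\epsilon,\delta<\frac12$, and consider $m\geq3$ unit insertions. For suitable $s=O(\epsilon^{-\alpha})$, $q=O\left(\log\log m+\log\frac1\delta\right)$ and $k=O(q/\epsilon^2)$, the following holds for the sketch of \cite{BDN} with probability at least $1-\delta$: for all $t$, the median of the $|x_j(t)|$ is within a factor $1\pm\epsilon$ of $F_{(\alpha)}(t)^{1/\alpha}$.
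\end{theorem}

The proof is in Appendix \ref{app_bits}. With the accounting of \cite[Lemma 11]{BDN}, the counters and seeds occupy $O(k+qs)=O\left(\epsilon^{-2}\left(\log\log m+\log\frac1\delta\right)\right)$ words.

\section{Preparation for the Proofs}

\subsection{Maximally-Skewed Stable Processes}

Standard facts on stable laws can be found in \cite{Zolotarev}. For $w\geq0$, let
\begin{align}\notag
h(w,z)=w^{1/\alpha}z+\frac{w^{1/\alpha}-w}{\Delta}\quad(\alpha\neq1),\qquad h(w,z)=wz+w\log w\quad(\alpha=1).
\end{align}
We have $h(0,z)=0$, and $h(w,\cdot)$ is an increasing bijection of $\mathbb R$ when $w>0$.

\begin{lemma}\label{lem_h}
The variable $h(w,Y(1))$ has the law of $Y(w)$. Moreover,
\begin{align}\notag
h\big(W_t,y_j(t)\big)=\sum_i h\big(w_t[i],Y_{ij}\big).
\end{align}
\end{lemma}

\noindent\textbf{Proof:} The first claim follows from $\psi(sw^{1/\alpha})-s\,h(w,0)=w\psi(s)$. In the second, both sides equal $\big(c_t^{1/\alpha}x_j(t)-W_t\big)/\Delta$ if $\alpha\neq1$, and $c_tx_j(t)+\sum_iw_t[i]\log w_t[i]$ if $\alpha=1$. $\Box$\\

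For $\alpha<2$, the L\'evy measure of $Y$ is $\nu(du)=\alpha u^{-1-\alpha}du/\Gamma(2-\alpha)$ on $u>0$. Jumps larger than $c$ therefore arrive at rate $\bar\nu(c)=c^{-\alpha}/\Gamma(2-\alpha)$. Let $Y^c$ be $Y$ with these jumps removed. It is independent of them.

\begin{lemma}\label{lem_tail}
Uniformly in $\frac12\leq\alpha\leq1$ and $1\leq w\leq2$, we have $Y^c(w)/c\rightarrow0$ in probability as $c\rightarrow\infty$, and $\PP(Y(w)>a)=(1+o(1))\,w\,\bar\nu(a)$ as $a\rightarrow\infty$.
\end{lemma}

This is classical for fixed $\alpha$. Appendix \ref{app_tail} checks the uniformity.

\subsection{Comparison on Orthants}

An {\em orthant} of $\mathbb R^{m+1}$ is a product of half-lines that all point in the same direction. Each factor may be open, closed, empty, or all of $\mathbb R$. For random vectors, write $U\preceq V$ if $\PP(U\in O)\leq\PP(V\in O)$ for every orthant $O$.

\begin{lemma}\label{lem_order}
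\begin{enumerate}
\item[(a)] If $U\preceq V$ and $R$ is independent of both, then $U+R\preceq V+R$.
\item[(b)] If all coordinates of $V$ are non-decreasing functions of one real random variable, and $U_t$ has the law of $V_t$ for each $t$, then $U\preceq V$.
\item[(c)] If $G,G'$ are i.i.d. real variables and $I,J\subseteq\{0,\ldots,m\}$, then
$G\one_I+G'\one_J\preceq G\one_{I\cup J}+G'\one_{I\cap J}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} (a) Condition on $R$. A translate of an orthant is an orthant.

(b) Let $O=\prod_tO_t$. The events $\{V_t\in O_t\}$ are nested, so $\PP(V\in O)=\min_t\PP(U_t\in O_t)\geq\PP(U\in O)$.

(c) Every orthant satisfies $\one_O(v)+\one_O(v')\leq\one_O(v\vee v')+\one_O(v\wedge v')$. For $g\geq g'$, take $v=g\one_I+g'\one_J$ and $v'=g'\one_I+g\one_J$. Then
\begin{align}\notag
v\vee v'=g\one_{I\cup J}+g'\one_{I\cap J},\qquad v\wedge v'=g'\one_{I\cup J}+g\one_{I\cap J}.
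\end{align}
Put $g=\max\{G,G'\}$ and $g'=\min\{G,G'\}$, and take expectations. Since $(G,G')$ is exchangeable, the two sides become twice the two probabilities to be compared. $\Box$

\subsection{A Chaining Bound}

The next lemma is a form of chaining with brackets \cite{Ossiander} that needs only limited independence. Its proof is in Appendix \ref{app_chain}.

\begin{lemma}\label{lem_chain}
Let $K,B\geq1$, $0<\kappa\leq1$ and $0<u\leq\frac12$. Let $(f_t)$ be a $\{0,1\}$-valued process on a finite set. Suppose this set has nested partitions $\mathcal P_0,\mathcal P_1,\ldots$ with $|\mathcal P_n|\leq K2^n$ and
\begin{align}\notag
\PP(f\text{ is not constant on }Q)\leq B2^{-\kappa n}+u\qquad\text{for all }Q\in\mathcal P_n .
\end{align}
There is $C=C(B,\kappa)$ such that, if $q\geq C\log\frac{2K}{\delta}$ is an even integer, $k\geq Cq/u^2$, and $f^1,\ldots,f^k$ are $q$-wise independent copies of $f$, then
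\begin{align}\notag
\PP\left(\max_t\Big|\frac1k\sum_{j=1}^kf^j_t-\E f_t\Big|>5u\right)\leq\delta .
\end{align}
\end{lemma}

\section{Proofs of Theorems \ref{thm_worst} to \ref{thm_quantile}}

\subsection{Proof of Theorem \ref{thm_worst}}\label{sec_worst}

The proof has three steps:
\begin{enumerate}
\item We break each item into independent pieces, each present during one interval of time.
\item We exchange departure times until the pieces leave in order of arrival.
\item We apply the resulting comparison to one counter at a time.
\end{enumerate}

A {\em schedule} is a family of masses $\mu(b,e)\geq0$, $0\leq b\leq e\leq m$. The mass $\mu(b,e)$ is present at times $b,\ldots,e$. With independent copies $Y_{b,e}$ of the process $Y$, put
\begin{align}\notag
U^\mu_t=\sum_{b\leq t\leq e}Y_{b,e}\big(\mu(b,e)\big).
\end{align}
Then $U^\mu_t$ has the law of $Y(w)$, where $w$ is the mass present at time $t$. The sum of independent vectors $U^{\mu}$ and $U^{\mu'}$ has the law of $U^{\mu+\mu'}$.\\

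\noindent{\em Step 1.} Fix a counter $j$. For each item $i$, build a schedule $\mu_i$ as follows. Start with mass $w_0[i]$. When $w_t[i]$ rises, add that much new mass. When it falls, remove that much of the mass present, in any way. The mass present at time $t$ is then $w_t[i]$. By Lemma \ref{lem_h} and Lemma \ref{lem_order}(b),
\begin{align}\notag
U^{\mu_i}\preceq\big(h(w_t[i],Y_{ij})\big)_t .
\end{align}
The items are independent. Applying Lemma \ref{lem_order}(a) to one item at a time, and then Lemma \ref{lem_h}, gives
\begin{align}\label{eqn_step1}
U^\mu\preceq\big(h(W_t,y_j(t))\big)_t,\qquad \mu=\sum_i\mu_i .
\end{align}
With the conventions $\rho_{-1}=0$ and $\ell_{m+1}=\rho_m$, the marginals of $\mu$ are
\begin{align}\label{eqn_marginals}
\sum_e\mu(b,e)=\rho_b-\rho_{b-1},\qquad \sum_b\mu(b,e)=\ell_{e+1}-\ell_e .
\end{align}

\noindent{\em Step 2.} Let $\mathcal M$ be the compact set of all schedules satisfying (\ref{eqn_marginals}). Each of them has mass $W_t>0$ present at time $t$.

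Suppose $\lambda\in\mathcal M$ has a {\em nested pair}, that is, $\lambda(b,e')\geq\theta$ and $\lambda(b',e)\geq\theta$ for some $\theta>0$ and $b<b'\leq e<e'$. Remove mass $\theta$ from each of $(b,e')$ and $(b',e)$, and add mass $\theta$ to each of $(b,e)$ and $(b',e')$. The result $\lambda'$ lies in $\mathcal M$. Apply Lemma \ref{lem_order}(c) with $I=[b,e]$, $J=[b',e']$, and $G,G'$ distributed as $Y(\theta)$. Together with part (a), it gives $U^{\lambda'}\preceq U^\lambda$. The exchange also lowers
\begin{align}\notag
\Phi(\lambda)=\sum_{b\leq e}\lambda(b,e)(e-b)^2
\end{align}
by $2\theta(b'-b)(e'-e)>0$.

Fix an orthant $O$. The law of $U^\lambda$ is weakly continuous in $\lambda$. Its coordinates have densities, so it gives no mass to the boundary of $O$. Hence $\PP(U^\lambda\in O)$ is continuous on $\mathcal M$. Among its minimizers, choose one, $\lambda^*$, with the smallest $\Phi$. By the previous paragraph, $\lambda^*$ has no nested pair.

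Only one schedule in $\mathcal M$ has no nested pair. Indeed, for such a schedule one of the sets $\{b\leq b_0,\,e>e_0\}$ and $\{b>b_0,\,e\leq e_0\}$ has no mass. So the mass of $\{b\leq b_0,\,e\leq e_0\}$ equals $\min\{\rho_{b_0},\ell_{e_0+1}\}$, for all $b_0$ and $e_0$.

The queue supplies this schedule. Let a point $z\in(0,\rho_m]$ be present at time $t$ when $z\in(\ell_t,\rho_t]$. These times form an interval, which is non-empty because $\ell_t\leq\rho_{t-1}$. Both of its ends are non-decreasing in $z$. Lebesgue measure on the points $z$ thus gives a schedule in $\mathcal M$ with no nested pair.

It follows that $U^{\lambda^*}$ has the law of $(Y(\rho_t)-Y(\ell_t))_t$. By Lemma \ref{lem_h}, applied to $A^*$ with weights $|C|$, this is also the law of $(h(W_t,y_j^*(t)))_t$. Since $O$ was arbitrary, $U^{\lambda^*}\preceq U^\mu$. We combine this with (\ref{eqn_step1}) and invert the increasing maps $h(W_t,\cdot)$:
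\begin{align}\label{eqn_step2}
(y^*_j(t))_t\preceq(y_j(t))_t .
\end{align}

\noindent{\em Step 3.} Fix the trajectories of all counters except the $j$th. The sets $\mathcal E_t$ are monotone in the same direction. Hence the condition ``$y(t)\notin\mathcal E_t$ for all $t$'' says that $(y_j(t))_t$ lies in an orthant. By (\ref{eqn_step2}) and the independence of the counters, replacing $y_j$ by an independent copy of $y^*_j$ cannot increase the probability of this condition. Doing so for $j=1,\ldots,k$ proves (\ref{eqn_worst}).

For (\ref{eqn_scan}), take $c_t=1/F_{(\alpha)}(t)$. Then $W_t=1$, the number $\ell_m$ is the length of the history, and $(y^*(t))_t$ has the law of $(\xi(\ell_t))_t$. This proves ``$\leq$''. Conversely, for $2^n\geq L$, the window with positions $\ell_t=tL2^{-n}$, $0\leq t\leq2^n$, is a history of length $L$. Since $\xi$ is right-continuous and $\mathcal E$ is open, its error probability increases to the right side of (\ref{eqn_scan}) as $n\rightarrow\infty$. $\Box$

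\subsection{Proof of Theorem \ref{thm_left}}\label{sec_left}

We may assume $\Lambda\geq1$, since otherwise the bound exceeds one. An error means $\min_jy_j(t)<-a$, where $a=(1-(1-\epsilon)^{1/\alpha})/\Delta$ if $\alpha<1$. Put $s=\Lambda^{1/\alpha}$. For $\alpha<1$ as well as $\alpha=1$, direct computation gives
\begin{align}\notag
\psi'(s)=a,\qquad sa-\psi(s)=\Lambda,\qquad \psi(2s)-2\psi(s)\leq(2\log2)\Lambda .
\end{align}
The last inequality uses $(2-2^\alpha)/\Delta\leq2\log2$.

Let $\eta=1/\Lambda$. For $0\leq\ell\leq\eta$, split the window $(\ell,\ell+1]$ at $\eta$ and at $1$. This gives
\begin{align}\notag
e^{-s\xi_1(\ell)-\psi(s)}=M'(\eta-\ell)\,M_0\,M''(\ell).
\end{align}
Here $M',M_0,M''$ are independent and $\E M_0=1$. The processes $M'$ and $M''$ are the exponential martingales $e^{-sY(w)-w\psi(s)}$ of the increments read backward from $\eta$ and forward from $1$. At time $\eta$, their second moments are $e^{\eta(\psi(2s)-2\psi(s))}\leq4$. By Doob's $L^2$ inequality, each has expected supremum at most $4$ on $[0,\eta]$. Markov's inequality now yields
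\begin{align}\notag
\PP\Big(\inf_{0\leq\ell\leq\eta}\xi_1(\ell)<-a\Big)\leq16e^{\psi(s)-sa}=16e^{-\Lambda}.
\end{align}
The process $\xi$ is stationary, and at most $1+L\Lambda$ intervals of length $\eta$ cover $[0,L]$. Summing over these intervals and over the $k$ counters, and using (\ref{eqn_scan}), proves the theorem. $\Box$

\subsection{Proof of Theorem \ref{thm_right}}\label{sec_right}

An error means $\min_jy_j(t)>a$, where $a=((1+\epsilon)^{1/\alpha}-1)/\Delta$ if $\alpha<1$. Let $p=\PP(Y(1)>a)$. If $\Delta/\epsilon\rightarrow0$, then $\Delta\rightarrow0$, $a\sim\epsilon/\Delta$ and $a^\Delta\rightarrow1$. So Lemma \ref{lem_tail} gives $p\sim\bar\nu(a)\sim\Delta/\epsilon$. For $\alpha=1$ it gives $p\sim1/a$. By (\ref{eqn_scan}), it remains to estimate
\begin{align}\notag
P=\PP\left(\exists\ell\in[0,L]:\ \xi_j(\ell)>a\text{ for all }j\right).
\end{align}

\noindent{\em Upper bound.} Fix $0<\eta\leq1$, and let $\Pi=\PP(\sup_{[0,\eta]}\xi_1>a)$. For $0\leq\ell\leq\eta$,
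\begin{align}\notag
Y_1(1+\eta)=Y_1(\ell)+\xi_1(\ell)+\big[Y_1(1+\eta)-Y_1(1+\ell)\big].
\end{align}
Since $\psi(1)=0$, the process $e^{-Y}$ is a martingale. Hence the first term ever falls below $-\sqrt a$ with probability at most $e^{-\sqrt a}$. By time reversal, so does the last term. By Lemma \ref{lem_tail}, once $a$ exceeds a bound depending only on $\eta$,
\begin{align}\label{eqn_Pi}
\Pi\leq\PP\left(Y(1+\eta)>a-2\sqrt a\right)+2e^{-\sqrt a}\leq(1+\eta+\eta^2)\,p .
\end{align}

Let $E^j_n$ be the event that $\xi_j$ exceeds $a$ somewhere on $[n\eta,(n+1)\eta]$, and let $E_n=\bigcap_jE_n^j$. Both $E^j_{n-1}$ and $E^j_n$ contain the event $\xi_j(n\eta)>a$. Hence $\PP(E^j_n\setminus E^j_{n-1})\leq\Pi-p$. The counters are independent, so
\begin{align}\notag
P&\leq\PP(E_0)+\sum_{n=1}^{\lfloor L/\eta\rfloor}\PP(E_n\setminus E_{n-1})\\\notag
&\leq\Pi^k+kL\,\Pi^{k-1}\,\frac{\Pi-p}{\eta}
\ \leq\ (1+kL)\big((1+2\eta)p\big)^k,
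\end{align}
where the last step uses (\ref{eqn_Pi}). As $\eta$ is arbitrary, (\ref{eqn_right}) follows.\\

\noindent{\em Lower bound.} We use one large jump for each counter, as is usual for extremes of stable moving averages \cite{Rootzen}. Fix $k$, $L$ and $\theta>0$, and let $c=(1+\theta)a$. Consider the event that each $Y_j$ has exactly one jump larger than $c$ in $(0,L+1]$, at a position $v_j$, and that $\max_jv_j-\min_jv_j<1$. The set of such vectors $v$ has volume $1+kL$. So the event has probability
\begin{align}\notag
(1+kL)\,\bar\nu(c)^ke^{-k(L+1)\bar\nu(c)} .
\end{align}
On this event, the window at $\ell=(\max_jv_j-1)_+$ contains all $k$ jumps. The processes $Y^c_j$ are independent of these jumps. By Lemma \ref{lem_tail}, their increments over this window all exceed $-\theta a$ with probability $1-o(1)$. In that case $\xi_j(\ell)>a$ for all $j$. Therefore $P\geq(1-o(1))(1+kL)(1+\theta)^{-k}p^k$, and $\theta$ is arbitrary. $\Box$

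\subsection{Proof of Theorem \ref{thm_quantile}}\label{sec_quantile}

Constants in this proof depend only on $\alpha_0$. The characteristic function of $Y(1)$ is continuous in $\alpha$, also at $\alpha=1$. Its modulus is
\begin{align}\notag
\exp\left(-\sigma_\alpha|\omega|^\alpha\right),\qquad \sigma_\alpha=\frac{\sin(\pi\Delta/2)}{\Delta}\in\left[1,\frac\pi2\right].
\end{align}
By Fourier inversion, the density of $Y(1)$ is bounded and jointly continuous in $\alpha\in[\alpha_0,2]$ and its argument. A stable density is positive in the interior of its support. So $z_\alpha$ is continuous in $\alpha$, and by compactness there is $0<c\leq1$ such that
\begin{align}\label{eqn_gap}
\PP(Y(1)\leq z_\alpha+a)\geq\tfrac14+ca,\qquad \PP(Y(1)\leq z_\alpha-a)\leq\tfrac14-ca,\qquad 0<a\leq1 .
\end{align}

We also have $1+\Delta z_\alpha>0$. For $\alpha<1$ this holds because $r_{ij}>0$. For $\alpha>1$, the number $1+\Delta z_\alpha$ is the upper quartile of $r_{ij}$, and $\PP(r_{ij}>0)=1/\alpha\geq\frac12$. By continuity, $1+\Delta z_\alpha$ is bounded away from zero on $[\alpha_0,2]$.

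Let $\hat y(t)$ be the $\lceil k/4\rceil$th smallest of the $y_j(t)$. Then
\begin{align}\notag
\frac{\hat F(t)}{F_{(\alpha)}(t)}=\left[1+\frac{\Delta(\hat y(t)-z_\alpha)}{1+\Delta z_\alpha}\right]_+^\alpha,\qquad \hat H(t)-H(t)=\hat y(t)-z_1 .
\end{align}
It therefore suffices to show that $k\geq Ca^{-2}\log\frac{2+L}{\delta}$ gives $\max_t|\hat y(t)-z_\alpha|\leq a$ with probability $1-\delta$. For the moments, we then take $a$ to be a small multiple of $\epsilon/|\Delta|$. The set $\{\hat y>z_\alpha+a\}$ is increasing and the set $\{\hat y<z_\alpha-a\}$ is decreasing. By Theorem \ref{thm_worst}, we may replace $y(t)$ by $\xi(\ell_t)$ in each of the two cases.

Let $z=z_\alpha\pm a$ and $f_t=\one\{\xi_1(\ell_t)\leq z\}$. Let $\mathcal P_n$ group the times $t$ by the dyadic interval of length $\eta=2^{-n}$ that contains $\ell_t$. Then $|\mathcal P_n|\leq(1+L)2^n$. On $[0,\eta]$, the process $\xi_1(\ell)-\xi_1(0)$ is the difference of two independent copies of $Y$. It is thus a symmetric L\'evy process. For $0<\tau\leq1$, L\'evy's maximal inequality and the truncation inequality give
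\begin{align}\notag
\PP\Big(\sup_{\ell\leq\eta}|\xi_1(\ell)-\xi_1(0)|>\tau\Big)\leq\tau\int_{-2/\tau}^{2/\tau}\left(1-e^{-2\sigma_\alpha\eta|\omega|^\alpha}\right)d\omega\leq\frac{16\pi\eta}{\tau^2}.
\end{align}
Outside this event, $\xi_1$ can cross the level $z$ on $[0,\eta]$ only if $|\xi_1(0)-z|\leq\tau$, which has probability $O(\tau)$. Take $\tau=\eta^{1/3}$. By stationarity, Lemma \ref{lem_chain} applies with $K=1+L$, $\kappa=\frac13$, $u=ca/6$, and $\delta/2$ in place of $\delta$.

By (\ref{eqn_gap}), with probability $1-\delta/2$, at all times more than $k/4$ of the $\xi_j(\ell_t)$ are at most $z_\alpha+a$. With the same probability, at all times fewer than $k/4$ are at most $z_\alpha-a$. These are the two required bounds. $\Box$

\section{Conclusion}

For Compressed Counting, the cost of repeated queries is governed by the length $L$ of the history. A sliding window over distinct items is exactly the worst case, for every monotone estimator and each direction of error. For the sample minimum, the probability of an overestimate grows asymptotically by the factor $1+kL$. For a sample quantile, it suffices to replace $\log\frac1\delta$ by $\log\frac{2+L}{\delta}$, uniformly up to and including Shannon entropy.

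The exact comparison is one-sided. For two-sided errors, it shows that a history fails with at most twice the probability of its queue. Our lower bounds concern CC and not arbitrary sketches, and our results do not cover streams that react to earlier estimates.

\appendix

\section{Proof of Lemma \ref{lem_tail}}\label{app_tail}

For $c\geq2$, uniformly in $\alpha$ and $w$,
\begin{align}\notag
\E Y^c(w)=\frac w\Delta\left(\frac{\alpha c^\Delta}{\Gamma(1+\Delta)}-1\right)=O(c^{\Delta}\log c),\qquad
\mathrm{Var}\,Y^c(w)=w\int_0^cu^2\nu(du)=O(c^{2-\alpha}).
\end{align}
At $\alpha=1$ the mean is the limit of this expression. Since $\alpha\geq\frac12$, Chebyshev's inequality gives $Y^c(w)/c\rightarrow0$.

Fix $0<\theta<\frac14$. With $c=(1+\theta)a$,
\begin{align}\notag
\PP(Y(w)>a)\geq\left(1-e^{-w\bar\nu(c)}\right)\PP(Y^c(w)>-\theta a)\geq\frac{1-o(1)}{1+\theta}\,w\bar\nu(a).
\end{align}
For the upper bound, take $c=(1-2\theta)a$ and $\lambda=\alpha(\log a)/c$. Since $(e^{v}-1-v)/v^2$ is increasing,
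\begin{align}\notag
\log\E e^{\lambda(Y^c(w)-\E Y^c(w))}=w\int_0^c(e^{\lambda u}-1-\lambda u)\nu(du)\leq\frac{e^{\lambda c}}{c^2}\mathrm{Var}\,Y^c(w)=O(1).
\end{align}
For large $a$ we have $\E Y^c(w)\leq\theta a$, and so
\begin{align}\notag
\PP(Y(w)>a)\leq w\bar\nu(c)+O\left(a^{-\alpha(1-\theta)/(1-2\theta)}\right)\leq\frac{1+o(1)}{1-2\theta}\,w\bar\nu(a).
\end{align}
Letting $\theta\rightarrow0$ completes the proof. $\Box$

\section{Proof of Lemma \ref{lem_chain}}\label{app_chain}

For a function $g$ of the process $f$, write $G(g)=\frac1k\sum_j(g(f^j)-\E g)$. If $|g|\leq1$ and $\E g^2\leq\sigma^2$, Bernstein's inequality gives
\begin{align}\label{eqn_moment}
\|G(g)\|_q\leq C_0\left(\sigma\sqrt{q/k}+q/k\right)
\end{align}
for independent copies, with an absolute constant $C_0$. Because $q$ is even, the $q$th moment is the same for $q$-wise independent copies.

Let $N\geq1$ be the least integer with $B2^{-\kappa N}\leq u$. Then $u<2B2^{-\kappa N}$. So for $n\leq N$, the process $f$ is non-constant on a given cell of $\mathcal P_n$ with probability at most $3B2^{-\kappa n}$.

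Choose a representative in every cell, and let $t_n$ represent the cell of $\mathcal P_n$ that contains $t$. For $Q\in\mathcal P_N$, let $g_Q$ indicate that $f$ is not constant on $Q$. For $t\in Q$ we have $|f_t-f_{t_N}|\leq g_Q$ and $\E g_Q\leq2u$. Hence $|G(f_t-f_{t_N})|\leq|G(g_Q)|+4u$. It follows that $\max_t|G(f_t)|\leq4u+Z$, where
\begin{align}\notag
Z=\max_t|G(f_{t_0})|+\sum_{n=1}^N\max_t|G(f_{t_n}-f_{t_{n-1}})|+\max_{Q\in\mathcal P_N}|G(g_Q)| .
\end{align}

The times $t_n$ and $t_{n-1}$ lie in one cell of $\mathcal P_{n-1}$. A maximum at level $n$ has at most $K2^n$ terms, so it costs a factor of at most $(K2^n)^{1/q}$ in $L^q$ norm. For $q\geq\max\{\log K,4/\kappa\}$, this factor is at most $e\,2^{\kappa n/4}$. By (\ref{eqn_moment}), with constants depending on $B$ and $\kappa$,
\begin{align}\notag
\|Z\|_q\leq C_1\sum_{n=0}^N2^{\kappa n/4}\left(2^{-\kappa n/2}\sqrt{\frac qk}+\frac qk\right)\leq C_2\left(\sqrt{\frac qk}+u^{-1/4}\frac qk\right)\leq\frac ue,
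\end{align}
provided $k\geq Cq/u^2$. Markov's inequality gives $\PP(Z>u)\leq e^{-q}\leq\delta$. $\Box$

\section{Proof of Theorem \ref{thm_bits}}\label{app_bits}

Constants here depend only on $\alpha$. Write $\|v\|=(\sum_i|v[i]|^\alpha)^{1/\alpha}$, and let $r$ be one projection of the sketch. We use two published facts.
\begin{enumerate}
\item[(i)] (\cite{KNW}; \cite[Theorem 6]{BDN}) The probability that $\langle r,v\rangle$ lies in a given interval is within $O(s^{-1/\alpha})$ of its value for independent entries.
\item[(ii)] (\cite[Lemma 9]{BDN}) If $0\leq v_1\leq\cdots\leq v_n$ coordinatewise, then
\begin{align}\notag
\PP\Big(\max_t|\langle r,v_t\rangle|>\lambda\|v_n\|\Big)=O\left(\lambda^{-2\alpha/(2+\alpha)}+s^{-1/\alpha}\right).
\end{align}
\end{enumerate}

Let $z=1\pm\epsilon$ and $f_t=\one\{|\langle r,A_t\rangle|\leq z\|A_t\|\}$. Divide the stream into $O(\log m)$ epochs, on each of which $M\leq\|A_t\|<2M$ for some $M$.

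For $\gamma=2^{-n/2}$, cut each epoch greedily into intervals on which $\|A_t-A_{t'}\|\leq\gamma M$, where $t'$ is the first time of the interval. The function $\|\cdot\|^{\max\{1,\alpha\}}$ is superadditive on non-negative vectors. So an epoch has at most $1+4\cdot2^n$ such intervals. Let $\mathcal P_n$ be the common refinement of these partitions at levels $0,\ldots,n$. Then $|\mathcal P_n|\leq K2^n$ with $K=O(\log m)$.

On an interval of level $n$, the triangle inequality for $\|\cdot\|^{\min\{1,\alpha\}}$ gives
\begin{align}\notag
0\leq\|A_t\|-\|A_{t'}\|=O\big(\gamma^{\min\{1,\alpha\}}M\big).
\end{align}
Apply (ii) to the vectors $A_t-A_{t'}$ with $\lambda=\gamma^{-1/2}$. The counter moves by at most $\sqrt\gamma M$ on the interval, except with probability $O(\gamma^{\alpha/(2+\alpha)}+s^{-1/\alpha})$. If it moves this little, $f$ can change only when $|\langle r,A_{t'}\rangle|$ is within $O(\gamma^{\min\{1/2,\alpha\}}M)$ of $z\|A_{t'}\|$. By (i), this also has probability $O(\gamma^{\alpha/(2+\alpha)}+s^{-1/\alpha})$.

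Take $u$ to be a small multiple of $\epsilon$, and then $s$ to be a large multiple of $\epsilon^{-\alpha}$. Lemma \ref{lem_chain} applies with $\kappa=\alpha/(4+2\alpha)$. By (i) and the positivity of the stable density, $\E f_t\geq\frac12+6u$ for $z=1+\epsilon$, and $\E f_t\leq\frac12-6u$ for $z=1-\epsilon$. Applying the lemma to both values of $z$, with $\delta/2$ in place of $\delta$, proves the theorem. $\Box$

\end{document}
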